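\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\e{\varepsilon}
\def\ZZ{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\TT{\mathcal{T}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\U{\mathcal{U}}
\def\D{\mathcal{D}}
\def\B{\mathcal{B}}
\def\W{\mathcal{W}}

\title{On exact recovery of a positive fraction of missing values for quantized signals with single point spectrum degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider bounded classes of quantized discrete time signals whose spectrum vanishes at a single point. Suppose that a smooth filter of bandwidth $\e$ centred at this point has output $O(\exp(-c\log^2(1/\e)))$, uniformly in time and over the class. We prove that, if the values are lost independently with a sufficiently small positive probability, then almost surely every signal in the class can be recovered exactly. The recovery remains exact under weak white noise and rare errors at unknown times. The exponent $2$ is sharp if the quantization levels may depend on time. For the fixed alphabet $\{0,\pm1\}$, the critical exponent lies between $3/2$ and $2$. Binary signals with the required degeneracy can carry arbitrarily close to one bit per sample.
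\par
{\bf Key words}: data recovery, spectrum degeneracy, quantized signals, spectral-null codes, robustness.
\end{abstract}

\section{Introduction}
Dokuchaev \cite{D18} showed that finitely many missing values, located arbitrarily, can be recovered if the Z-transform of the signal vanishes fast enough at one point. Related results are in \cite{D16}, and in \cite{D23} for non-decaying signals. In \cite{D18}, the required rate grows with the number of missing values, and the more accurate kernels amplify the noise more. In applications, a long record usually loses a fixed percentage of its samples, and the remaining ones are noisy. We ask whether degeneracy at a single point is enough in this situation, and at what rate.

We answer this for quantized signals. Single point degeneracy is a natural assumption for them, since a sequence over a finite alphabet with a spectral gap is periodic, by a theorem of Szeg\H{o} and Helson (see \cite{BSW}). Borichev, Sodin and Weiss \cite{BSW} proved that a zero of depth $\exp(-C/|\omega|)$ with large $C$ also forces the paths of a finitely valued stationary process to be periodic. At the other extreme are the spectral-null codes, which have a zero of a finite order $k$. They have Hamming distance at least $2k$ \cite{IB,KS}. However, the distance of the full code is at most $k(k-1)+2$ for infinitely many lengths \cite{RSV}, so a zero of a fixed order guarantees the recovery of only a bounded number of values.

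We find that recovery of a positive fraction of the values begins between these extremes, at the rate
\[
\exp\big(-c\log^2(1/|\omega|)\big).
\]
To our knowledge, no degeneracy at a single point that admits a positive information rate was known to guarantee such recovery. Compared with \cite{D18}, the gains are the following.
\begin{enumerate}
\item One fixed rate gives exact recovery on a random set of small positive density (Theorem \ref{Th1}). Such a set contains arbitrarily long runs of missing values.
\item No slower rate works for all quantizers (Theorem \ref{Th2}).
\item The degeneracy is cheap. There are binary classes with redundancy $O(\lambda^{-1}\log\lambda)$ whose critical loss probability is $\lambda^{-1+o(1)}$ as $\lambda\to\infty$ (Theorem \ref{Th3}).
\item Weak independent noise and rare errors at unknown times cause no error in the limit of a long observation window (Theorem \ref{Th5}).
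\end{enumerate}
There are also limitations.
\begin{enumerate}
\item Quantization cannot be dropped (Remark \ref{RemQ}), and our constants in the admissible loss probability are small.
\item The sharpness example has levels $0,\pm a(t)$, where $a(t)$ is arbitrarily close to $1$ but not constant. For the alphabet $\{0,\pm1\}$ we do not determine the critical rate. This question is tied to the Prouhet--Tarry--Escott problem (Proposition \ref{PropPTE}).
\item At the critical rate, our estimate requires an exhaustive search. Under a slightly stronger degeneracy, missing values can be found by explicit filtering and rounding (Theorem \ref{Th4}).
\end{enumerate}

The main step is a counting lemma. We read a signal outwards from a given time and regard the class as a tree code \cite{Sch} whose distance is only logarithmic in the length. We show that it nevertheless has at most exponentially many initial words with $n$ non-zero entries. Kovalev and Pryadko \cite{KP} obtained noise thresholds from slowly growing distance for codes with parity checks of bounded weight; such checks are not available here. The proof of Theorem \ref{Th4} is in the spirit of the multiscale sparsity arguments of G\'acs, as presented in \cite{DRS}.

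\section{Definitions and background}
Signals are complex sequences on $\ZZ$, and $\|\cdot\|$ is the norm of $\ell_\infty$. We write $h\circ x$ for convolution, $|F|$ for the cardinality of a set, and $(\Delta u)(t)=u(t)-u(t-1)$. We place the degeneracy at $\omega=0$. Multiplication by $e^{i\omega_0t}$ moves it to any other point, including the point $\omega_0=\pi$ used in \cite{D18}.

\begin{definition}
Let $M=\{M_k\}_{k\ge1}$, with $M_k\ge1$. The class $\X(M)$ consists of all $x$ such that, for every $k\ge1$,
\begin{equation}\label{deg}
x=\Delta^ku_k\quad\hbox{for some $u_k$ with}\quad \|u_k\|\le M_k .
\end{equation}
\end{definition}

A signal $x\in\ell_2$ with Z-transform $X$ satisfies (\ref{deg}) if $\int_{-\pi}^{\pi}|X(e^{i\omega})|\,|1-e^{-i\omega}|^{-k}d\omega\le2\pi M_k$. The form (\ref{deg}), familiar from sigma-delta modulation \cite{DD}, also makes sense for signals that do not decay. The class $\X(M)$ is shift invariant, bounded by $2M_1$, and compact for pointwise convergence.

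Fix a smooth function $\Phi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $0<\e\le1$, let $\phi_\e$ be the kernel with transfer function $\Phi(\omega/\e)$. We say that a bounded class $\Y\subset\ell_\infty$ has {\em degeneracy of exponent} $\alpha>1$ if, for some $C,c>0$,
\begin{equation}\label{low}
\|\phi_\e\circ x\|\le C\exp\big(-c\log^\alpha(1/\e)\big),\qquad x\in\Y,\quad 0<\e\le1 .
\end{equation}

\begin{proposition}\label{PropLow}
Let $\beta=\alpha/(\alpha-1)$. A bounded class has degeneracy of exponent $\alpha$ if and only if it is contained in some $\X(M)$ with $\log M_k=O(k^\beta)$.
\end{proposition}

\subsection*{The setting for the recovery problem}
\begin{definition}
A {\em quantizer} is a family $Q=\{Q_t\}_{t\in\ZZ}$ of subsets of $\mathbb{C}$ such that $q_1-q_2+q_3-q_4$ is zero or has modulus at least $1$ whenever $q_1,\dots,q_4\in Q_t$. We set
\[
\U(M,Q)=\{x\in\X(M):\ x(t)\in Q_t\ \hbox{for all }t\}.
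\]
A class is {\em quantized} if all its signals take their values in the sets $Q_t$ of one quantizer.
\end{definition}

For example, one can take $Q_t=a(t)\ZZ+b(t)$ with $|a(t)|\ge1$. Every fixed finite alphabet becomes a quantizer after rescaling.

\begin{definition}
Let $0<p<1$, and let the set $\TT$ of missing times contain each integer independently with probability $p$. A class $\Y$ is {\em $p$-recoverable} if, almost surely, any two signals in $\Y$ that coincide on $\ZZ\setminus\TT$ are equal.
\end{definition}

The signals are not random in this definition. The same exceptional event serves the whole class, so the signal may be chosen after $\TT$ is known.

\section{The main results}
\subsection{Recoverability for classes of quantized signals}
\begin{theorem}\label{Th1}
Assume that $\log M_k=O(k^2)$. Then there exists $p_0=p_0(M)>0$ such that $\U(M,Q)$ is $p$-recoverable for every quantizer $Q$ and every $p<p_0$.
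\end{theorem}

\begin{theorem}\label{Th2}
\begin{itemize}
\item[(i)] Assume that $k^{-2}\log M_k\to\infty$, and let $0<\e\le1$. There exist $K\ge1$ and numbers $a(t)\in[1,1+\e]$ such that, for $Q_t=\{0,\pm a(t)\}$, the class $\U(KM,Q)$ is not $p$-recoverable for any $p$.
\item[(ii)] If $(k^3\log k)^{-1}\log M_k\to\infty$, the same holds with $a(t)\equiv1$.
\end{itemize}
\end{theorem}

Taking $M_k=\exp(k^\beta)$ in Theorem \ref{Th2} and using Proposition \ref{PropLow}, we obtain the following.

\begin{corollary}
Every bounded quantized class with degeneracy of exponent $2$ is $p$-recoverable for all small $p$. This is false for every exponent $\alpha\in(1,2)$. For $\alpha\in(1,3/2)$, it is false even for the alphabet $\{0,\pm1\}$.
\end{corollary}

The classes covered by Theorem \ref{Th1} can be large. The {\em information rate} of a shift invariant class over a finite alphabet is $\lim_N N^{-1}\log_2\nu_N=\inf_N N^{-1}\log_2\nu_N$, where $\nu_N$ is the number of restrictions of its signals to $[0,N)$. For an integer $\lambda\ge1$, let $\B_\lambda$ be the class of all $\pm1$-valued signals satisfying (\ref{deg}) with $M_k=\lambda^k2^{k^2}$, and let
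\[
r_\lambda=(6+2\log_2\lambda)/\lambda .
\]

\begin{theorem}\label{Th3}
\begin{itemize}
\item[(i)] The information rate of $\B_\lambda$ is at least $1-r_\lambda$.
\item[(ii)] For every $\e>0$, there exists $c_\e>0$ such that $\B_\lambda$ is $p$-recoverable whenever $p<c_\e\lambda^{-1-\e}$.
\item[(iii)] If $p>r_\lambda$, then almost surely two distinct signals in $\B_\lambda$ coincide outside $\TT$.
\end{itemize}
\end{theorem}

\begin{remark}\label{RemQ}
Let $M_k=3^{k^2}$. Given $p$, choose $\lambda$ with $r_\lambda<p$. A small non-zero multiple of the difference of the two signals in (iii) belongs to $\X(M)$ and vanishes outside $\TT$. Hence the unquantized class $\X(M)$ is not $p$-recoverable for any $p$.
\end{remark}

The moments of a finitely supported sequence $c$ are $\mu_j(c)=\sum_tt^jc(t)$. We say that $c$ has {\em order} $k$ if $\mu_0(c)=\dots=\mu_{k-1}(c)=0$. The Prouhet--Tarry--Escott problem asks for the least $\ell_1$-norm $P(k)$ of a non-zero integer sequence of order $k$. The classical bounds are $2k\le P(k)=O(k^2)$; see \cite{BI}.

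\begin{proposition}\label{PropPTE}
Suppose that $P(k)\ge ck^\tau$ for all $k$, where $c>0$ and $\tau\ge1$. Then, for $Q_t=\ZZ$, the conclusion of Theorem \ref{Th1} holds whenever $\log M_k=O(k^{1+\tau})$.
\end{proposition}

Thus an integer-valued counterexample with an exponent $\alpha>3/2$ would improve the quadratic bound on $P(k)$ by a power of $k$, for infinitely many $k$.

\subsection{The recovering kernels}
Define the non-decreasing sequence
\begin{equation}\label{Rk}
R_k=\min_{m\ge2k}\,256\,m^2M_m^{1/(m-k)},\qquad k\ge1 .
\end{equation}
Let $m$ attain the minimum, and put $G=R_k/(2m)$. Let $\chi$ be the convolution, on the real line, of the indicator of $[-mG,mG]$ with $m$ copies of the uniform probability density on $[-G,G]$.

\begin{lemma}\label{LemK}
Let $F\subset\ZZ\setminus\{0\}$, with $|F|<k$. Define $h(0)=0$ and
\[
h(t)=-\chi(t)\prod_{s\in F}(1-t/s),\qquad t\ne0 .
\]
Then $h$ vanishes on $F\cup\{0\}$ and outside $[-R_k,R_k]$, and $\|x-h\circ x\|\le1/8$ for all $x\in\X(M)$.
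\end{lemma}

As in \cite{D18}, the kernel vanishes at the lags of the missing values. Suppose that $x\in\U(M,Q)$ has at most $k$ unknown values within distance $R_k$ of $s$, including $x(s)$. Then $x(s)$ is found exactly by rounding $(h\circ x)(s)$ to the nearest point of $Q_s$. Given a window $[t-N,t+N]$, repeat this step as long as it applies to some $s$ and $k$ with $|s-t|+R_k\le N$. We call this {\em successive rounding}. It takes at most $2N+1$ steps. Let
\[
k(N)=\max\{k:\ R_k\le N\},\qquad \max\emptyset=0 .
\]

\begin{theorem}\label{Th4}
Assume that $\sum_j2^{-j}\log R_{2^j}<\infty$; this holds if $\log M_k=O(k^\beta)$ with $\beta<2$. There exists $\Gamma_1=\Gamma_1(M)$ with the following property. If $\theta=\Gamma_1p<1$, then, with probability at least $1-\theta^{k(N)+1}/(1-\theta)$, successive rounding in $[t-N,t+N]$ finds $x(t)$ for every $x\in\U(M,Q)$.
\end{theorem}

At the critical rate, $R_k$ grows exponentially and this series diverges. Theorem \ref{Th1} rests on the next lemma instead. For $t\in\ZZ$, list the integers as
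\begin{equation}\label{list}
t,\ t+1,\ t-1,\ t+2,\ t-2,\dots
\end{equation}
Let $F_n(y,t)$ be the set of the first $n$ times in this list at which $y\ne0$.

\begin{lemma}\label{LemC}
Let $\D$ be a set of sequences that contains $0$ and whose elements take at most $V$ different values at each time. Let $B\ge1$ and $L\ge2$. Assume that
\begin{equation}\label{dist}
\big|\{s:\ |s-t|\le BL^k,\ y(s)\ne y'(s)\}\big|>2k
\end{equation}
whenever $k\ge1$, $y,y'\in\D$ and $y(t)\ne y'(t)$. Then, for all $t$ and $n$, there are at most $\Gamma^n$ different sets $F_n(y,t)$ with $y\in\D$ and $y(t)\ne0$, where $\Gamma=9VBL^2$.
\end{lemma}

\section{Proofs}
{\em Proof of Proposition \ref{PropLow}}. We use the inequalities of Bernstein and Bohr for a bounded sequence $v$. If its spectrum lies in $[-\e,\e]$, then $\|\Delta v\|\le C\e\|v\|$. If its spectrum avoids $(-\e,\e)$, then $v=\Delta u$, where $u$ has the same spectrum and $\|u\|\le C\|v\|/\e$. The kernels $\phi_\e$ are bounded in $\ell_1$.

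By (\ref{deg}), $\|\phi_\e\circ x\|\le C(C\e)^kM_k$. Taking $k$ close to a small multiple of $\log^{\alpha-1}(1/\e)$ gives (\ref{low}). Conversely, (\ref{low}) gives the uniformly convergent expansion
\[
x=(x-\phi_1\circ x)+\sum_{j\ge0}(\phi_{2^{-j}}-\phi_{2^{-j-1}})\circ x .
\]
Applying Bohr's inequality $k$ times to each term, we obtain $x=\Delta^ku_k$ with
\[
\|u_k\|\le C^{k+1}\sum_{j\ge0}2^{jk}e^{-c'j^\alpha}\le\exp(C'k^\beta).\qquad\Box
\]

{\em Proof of Lemma \ref{LemK}}. We have $\chi(0)=1$ and $|\chi^{(j)}|\le G^{-j}$ for $j\le m$. The support of $\chi$ is $[-2mG,2mG]=[-R_k,R_k]$. Let $f(t)=\prod_{s\in F}(1-t/s)$ and $d=|F|$. On this support,
\[
|f^{(j)}|\le d^j(4mG)^{d-j}\le(4mG)^{k-1}G^{-j}.
\]
Put $g=\chi f$. The function $\Delta^mg$ is the convolution of $g^{(m)}$ with a non-negative B-spline whose integer translates sum to $1$. Together with the Leibniz rule, this gives
\begin{equation}\label{leib}
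\|\Delta^mg\|_{\ell_1}\le\int|g^{(m)}(t)|\,dt\le2^m(4mG)^kG^{-m}.
\end{equation}
Now $x-h\circ x=g\circ x=(\Delta^mg)\circ u_m$. Since $G=128\,mM_m^{1/(m-k)}$ and $m\ge2k$,
\[
\|x-h\circ x\|\le\frac{2^m(4m)^k}{(128m)^{m-k}}\le8^{-(m-k)}\le\frac18 .\qquad\Box
\]

{\em Proof of Lemma \ref{LemC}}. Number the list (\ref{list}) by the indices $0,1,2,\dots$. Times at distance at most $R$ have indices that differ by at most $2R+1$. Hence (\ref{dist}) has the following consequence.

\smallskip
$(*)$ {\em If $y,y'\in\D$ first differ at the index $i$, then, for every $k\ge1$, they differ at more than $2k$ indices in $[i,i+3BL^k)$.}
\smallskip

Let $y\in\D$, with $y(t)\ne0$. Comparison with $0$ shows that $y$ has infinitely many non-zero values. Let $0=i_1<i_2<\dots$ be their indices. Let $\pi_n(y)$ be the word of length $i_{n+1}$ formed by the values of $y$ at the indices below $i_{n+1}$. This word determines $F_n(y,t)$. Let $Z_n$ be the number of such words, so that $Z_0=1$. For $n\ge1$, we classify them by the last gap $g=i_{n+1}-i_n$.

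If $g<3BL$, we use that $\pi_n(y)$ is determined by $\pi_{n-1}(y)$, the value at the index $i_n$, and $g$. This gives at most $3BLVZ_{n-1}$ words.

Otherwise, $3BL^k\le g<3BL^{k+1}$ for some $k\ge1$. Then $y$ has at most $n$ non-zero values at indices below $3BL^k$, so $k<n$ by $(*)$ with $y'=0$. We claim that $\pi_n(y)$ is determined by $\pi_{n-k}(y)$ and $g$.

Let $y'\ne y$ have the same word $\pi_{n-k}$ and the same gap $g$, and denote its indices by $i_j'$. Let $i$ be the first index where $y$ and $y'$ differ. Then $i\ge i_{n-k+1}=i'_{n-k+1}$. Suppose that $i\le\min(i_n,i_n')$. Then $i+3BL^k\le\min(i_{n+1},i'_{n+1})$, so each of $y,y'$ has at most $k$ non-zero values in $[i,i+3BL^k)$. This contradicts $(*)$. Therefore $y$ and $y'$ agree up to and including the index $\min(i_n,i_n')$. It follows that $i_n=i_n'$ and $\pi_n(y)=\pi_n(y')$, as claimed.

We conclude that
\[
Z_n\le3BLVZ_{n-1}+\sum_{k=1}^{n-1}3BL^{k+1}Z_{n-k}.
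\]
If $Z_j\le\Gamma^j$ for $j<n$, the right-hand side is at most $\Gamma^n\big(\frac13+3\sum_{k\ge1}9^{-k}\big)<\Gamma^n$. The lemma follows by induction. $\Box$

\medskip
{\em Proof of Theorem \ref{Th1}}. We may assume that $\U=\U(M,Q)$ is not empty. Let $\D=\U-\U$, and let $w=y-y'$ with $y,y'\in\D$. Then $w/4\in\X(M)$, and each non-zero value of $w$ has modulus at least $1$. We claim that
\begin{equation}\label{loc}
w(t)\ne0\quad\Longrightarrow\quad\big|\{s:\ |s-t|\le R_k,\ w(s)\ne0\}\big|>k .
\end{equation}
If not, apply Lemma \ref{LemK} with $F=\{t-s:\ 0<|t-s|\le R_k,\ w(s)\ne0\}$. Then $(h\circ w)(t)=0$, so $|w(t)|\le1/2$, which is a contradiction.

By (\ref{Rk}) and the assumption on $M$, we have $R_{2k}\le2^{12}k^2M_{4k}^{1/(2k)}\le L^k$ for some $L=L(M)$. Hence (\ref{dist}) holds with $B=1$. For a fixed $t$, the values $y(t)$ with $y\in\D$ are $1$-separated and bounded by $4M_1$. We can therefore take $V=(8M_1+1)^2$, and Lemma \ref{LemC} applies with a constant $\Gamma=\Gamma(M)$.

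Suppose that two signals in $\U$ coincide outside $\TT$ and differ at $t$. Their difference $y$ satisfies $F_n(y,t)\subset\TT$ for every $n$. The probability that $\TT$ contains one of the possible sets $F_n(y,t)$ is at most $(\Gamma p)^n$. This tends to zero for $p<p_0=1/\Gamma$. A union over $t\in\ZZ$ completes the proof. $\Box$

\medskip
The remaining constructions use the following observation, obtained by taking partial sums repeatedly. If $c$ has order $k$ and is supported in an interval of $D$ integers, then
\begin{equation}\label{block}
c=\Delta^mv_m,\qquad\|v_m\|\le D^m\|c\|,\qquad1\le m\le k,
\end{equation}
where $v_m$ is supported in the same interval.

\medskip
{\em Proof of Theorem \ref{Th3}}. (i) We combine Prouhet's doubling construction with the pigeonhole principle. Let $\lambda_j=2^j\lambda$. Define sets $\W_j$ of words on $[0,\lambda_j)$ by
\[
\W_0=\{\pm1\}^\lambda,\qquad\W_{j+1}=\{(b,-b'):\ b,b'\in\W_j,\ \mu_j(b)=\mu_j(b')\}.
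\]
The moment $\mu_j$ of a word of order $j$ is invariant under shifts. By induction, $\W_j=-\W_j$, and the words in $\W_j$ have order $j$. The moment $\mu_j$ takes at most $3\lambda_j^{j+1}$ values on $\W_j$. The Cauchy--Schwarz inequality gives $|\W_{j+1}|\ge|\W_j|^2/(3\lambda_j^{j+1})$. Hence, for all $J$,
\begin{equation}\label{rate}
\frac{\log_2|\W_J|}{\lambda_J}\ge1-\sum_{j\ge0}\frac{\log_23+(j+1)(j+\log_2\lambda)}{2^{j+1}\lambda}\ge1-r_\lambda .
\end{equation}
Extend a word in $\W_J$ alternately to the right and to the left, by the rules $b\mapsto(b,-b)$ and $b\mapsto(-b,b)$. For each $k$, the resulting signal is a concatenation of words from $\W_k$. By (\ref{block}), it belongs to $\B_\lambda$. This proves (i).

(ii) Fix an integer $j\ge1/\e$. In the definition of $R_{2k}$, take $m=2k(j+1)$. This gives $R_{2k}\le256m^24^m\lambda^{1+\e}\le\lambda^{1+\e}L^k$, where $L$ depends only on $\e$. The proof of Theorem \ref{Th1} now applies with $B=\lambda^{1+\e}$ and $V=3$.

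(iii) Let $0<\eta<p-r_\lambda$. Almost surely, $|\TT\cap[0,\lambda_J)|\ge(r_\lambda+\eta)\lambda_J$ for large $J$. By (\ref{rate}), at least $2^{\eta\lambda_J}$ words in $\W_J$ then coincide outside $\TT$. For a small $c=c(\eta)>0$, a Hamming ball of radius $c\lambda_J$ has fewer elements than this. So two of these words differ in at least $c\lambda_J$ places.

Let $E_N(t)$ be the event that two signals in $\B_\lambda$ differ at $t$ and coincide on $[t-N,t+N]\setminus\TT$. We have shown that, almost surely for large $J$, it occurs for at least $c\lambda_J-2N$ times $t\in[0,\lambda_J)$. By the ergodic theorem, $\PP(E_N(0))\ge c$. The events decrease with $N$, so $E(t)=\bigcap_NE_N(t)$ has probability at least $c$. On $E(t)$, compactness gives two signals in $\B_\lambda$ that differ at $t$ and coincide outside $\TT$. The event $\bigcup_tE(t)$ is shift invariant, so it has probability one. $\Box$

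\medskip
Theorem \ref{Th2}(i) requires sequences that have few non-zero values, all of nearly the same modulus, and a high order. We obtain them from divided differences on a Cantor set. For an integer $\Lambda$, put
\[
d_j=\Lambda^{2^j},\qquad S_J=\Big\{\sum_{j=0}^{J-1}\delta_jd_j:\ \delta_j\in\{0,1\}\Big\}\subset[0,2d_{J-1}).
\]

\begin{lemma}\label{LemB}
For every $\e\in(0,1]$, there exists $\Lambda\ge2^{16}$ with the following property. For every $J\ge1$ and $n=2^J$, there is a real sequence $c$ of order $n-1$ with support $S_J$ such that $1\le|c|\le1+\e$ on $S_J$, and the sequences in (\ref{block}) satisfy $\|v_m\|\le\Lambda^{17m^2}$ for $1\le m<n$.
\end{lemma}

{\em Proof}. Let $\Pi(z)=\prod_{s\in S_J}(z-s)$. Given $s\in S_J$, say that $s'\in S_J$ has level $j$ if $\delta_j$ is the highest digit in which $s'$ differs from $s$. There are $2^j$ such points, and they satisfy
\[
\big|\,|s-s'|/d_j-1\big|\le\eta_j,\qquad\eta_0=0,\quad\eta_j=2/d_{j-1}\ \ (j\ge1).
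\]
The sum $\sum_j2^j\eta_j$ tends to $0$ as $\Lambda\to\infty$. We can therefore choose $\Lambda$, independently of $J$, so that $\prod_j(1-\eta_j)^{-2^j}\le2$ and the numbers $|\Pi'(s)|$, $s\in S_J$, are within a factor $1+\e$ of each other. Let $\kappa$ be the largest of these numbers, and put $c(s)=\kappa/\Pi'(s)$ on $S_J$. The divided difference on $n$ points annihilates polynomials of degree at most $n-2$, so $c$ has order $n-1$.

If $n<8(m+1)$, then (\ref{block}) with $D=\Lambda^n$ gives $\|v_m\|\le2\Lambda^{16m^2}$. Assume now that $n\ge8(m+1)$.

Let $z$ be at distance $\rho\ge1/2$ from $S_J$, and let $s$ be a nearest point. Then
\[
\frac{\kappa}{|\Pi(z)|}\le\frac2\rho\prod_{s'\ne s}\frac{|s-s'|}{|z-s'|}.
\]
Let $l$ be the largest index below $J$ with $d_l\le\rho$, or $l=0$ if there is none. Put $\nu=2^l$. We estimate the factors by level.
\begin{itemize}
\item The $\nu-1$ factors of levels below $l$ are at most $2d_{l-1}/\rho\le2\rho^{-1/2}$ each.
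\item There are at most $3\nu$ factors of levels $l$ and $l+1$. Each is at most $2$, since $s$ is a nearest point.
\item For a level $j\ge l+2$, we have $\rho<d_{j-1}$ and $|s-s'|\ge d_j/2$. The factor is at most $(1-\eta_j)^{-1}$, and the product of all these factors is at most $2$.
\end{itemize}
Hence $\kappa/|\Pi(z)|\le2\rho^{-1/2}(16\rho^{-1/2})^\nu$. For $\rho<\Lambda$, we have $\nu=1$, and this is at most $64$. For $\rho\ge\Lambda$, it is at most $\rho^{-\nu/4}$, and $2\nu\ge\min(n,\log_\Lambda\rho)$. With $Y=\Lambda^{8(m+1)}$, we obtain
\begin{equation}\label{Pi}
\kappa/|\Pi(z)|\le64\quad(\rho\ge1/2),\qquad\kappa/|\Pi(z)|\le\rho^{-m-1}\quad(\rho\ge Y).
\end{equation}

The $m$-fold partial sum of $c$ is $v_m(t)=\sum_{s\le t}c(s)f(s)$, where $f(z)=\prod_{j=1}^{m-1}(1+(t-z)/j)$. This is the sum of the residues of $\kappa f/\Pi$ to the left of the line $z=t+\frac12+i\xi$, and $\deg\Pi\ge\deg f+2$. On this line, $|f(z)|\le(1+|\xi|)^{m-1}$ and $\rho\ge\max(\frac12,|\xi|)$. Integration along the line and (\ref{Pi}) give
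\[
|v_m(t)|\le\frac1{2\pi}\big(64(2Y)^m+2^m\big)\le\Lambda^{17m^2}.\qquad\Box
\]

{\em Proof of Theorem \ref{Th2}}. In each case, we first choose the levels $a(t)$, a constant $C_0$, and a family of {\em blocks} of arbitrarily large order $k$. A block is a non-zero sequence $c$ supported in $[0,D)$, with $n$ non-zero values, such that
\begin{equation}\label{good}
c(s)\in Q_{s+Dr}\quad(s,r\in\ZZ),\qquad\|v_m\|\le C_0^{m^2}\quad(1\le m\le k).
\end{equation}

In case (i), shift the sequence of Lemma \ref{LemB} by $2d_{J-1}$, and take $D=d_J$. Then $k=n-1$ and $\log D=n\log\Lambda$. The sets $A_J=2d_{J-1}+S_J+d_J\ZZ$ are disjoint. Indeed, modulo $d_J$, the set $A_J$ lies in $[2d_{J-1},4d_{J-1})$, while $A_{J'}$ lies in $[0,2d_{J-1})$ for $J'>J$. Define $a$ on $A_J$ as the $d_J$-periodic extension of $|c|$, and put $a=1$ elsewhere. Then (\ref{good}) holds with $C_0=\Lambda^{17}$.

In case (ii), use the words $\W_J$ with $\lambda=64$, for which $r_\lambda<1/2$. Given $k\ge2$, let $D=\lambda_J$ be the least length with $2^{D/2}>(3D)^{k^2}$. Then $D=O(k^2\log k)$. The vector $(\mu_0,\dots,\mu_{k-1})$ takes at most $(3D)^{k^2}$ values on $\W_J$. By (\ref{rate}), two different words have the same vector. Let $c$ be half their difference. Apply (\ref{block}) to the subwords of length $\lambda_m$ if $m\le J$, and to the whole of $c$ if $m>J$. This gives $\|v_m\|\le\lambda_m^m\le2^{7m^2}$ for $m\le k$, so (\ref{good}) holds with $a\equiv1$.

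In both cases, put $K=\max(1,\sup_mC_0^{m^2}/M_m)<\infty$. Now fix $p$ and a block $c$. The set
\[
\TT'=\{r\in\ZZ:\ Dr+\operatorname{supp}c\subset\TT\}
\]
contains each integer independently with probability $p^n$. Since $r_\lambda\le8\lambda^{-1/2}$, we have $r_\lambda<p^n$ for $\lambda=\lceil65p^{-2n}\rceil$. By Theorem \ref{Th3}(iii), almost surely there is a non-zero sequence $b$ with values $0,\pm1$, supported in $\TT'$, such that $b=\Delta^jw_j$ and $\|w_j\|\le\lambda^j2^{j^2}$ for all $j$. Put
\[
y(t)=\sum_rb(r)\,c(t-Dr).
\]
Then $y\ne0$, $y(t)\in Q_t$, and $y$ vanishes outside $\TT$. It remains to show that $y\in\X(KM)$ for a suitable block.

Let $m\le k$. Replacing $c$ by $v_m$ in the definition of $y$ gives $u_m$ with $y=\Delta^mu_m$. The translates have disjoint supports, so $\|u_m\|\le C_0^{m^2}\le KM_m$.

Let $m=k+j$ with $j\ge1$, and let $\sigma$ be the unit delay. Then
\[
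u_k=(1-\sigma^D)^j\sum_rw_j(r)\,v_k(\cdot-Dr),\qquad1-\sigma^D=\Delta(1+\sigma+\dots+\sigma^{D-1}).
\]
Hence $y=\Delta^mu_m$ with $\|u_m\|\le C_0^{k^2}(D\lambda)^j2^{j^2}$. The logarithm of this bound is at most $Cm^2$ in case (i), and at most $Cm^3\log m$ in case (ii). Here $C$ depends on $p$ but not on the block. By the assumption on $M$, for a block of large enough order we have $\|u_m\|\le M_m$ for all $m>k$. Thus $y$ and $0$ belong to $\U(KM,Q)$ and coincide outside $\TT$. $\Box$

\medskip
{\em Proof of Proposition \ref{PropPTE}}. It suffices to prove (\ref{loc}), with $j$ in place of $k$, for some radius $R=e^{O(j)}$. Here $w\in\X(4M)$ is integer valued and $\|w\|\le8M_1$. We may take $t=0$. Choose $k=O(j^{1/\tau})$ with $P(k)>8M_1j$, and put
\[
m=2k,\qquad G=256jkM_m^{1/k},\qquad H=2mG,\qquad R=jH=e^{O(j)}.
\]
Suppose that $w(0)\ne0$ and that $w$ has at most $j$ non-zero values in $[-R,R]$. Then $w$ vanishes on $\{lH<|s|\le(l+1)H\}$ for some integer $0\le l<j$. Define $\chi$ as before, starting from the indicator of $[-lH-mG,lH+mG]$. It equals $1$ for $|s|\le lH$ and $0$ for $|s|\ge(l+1)H$. For $g(s)=\chi(s)s^d$ with $0\le d<k$, the argument for (\ref{leib}) gives $\|\Delta^mg\|_{\ell_1}\le2^m(2R)^kG^{-m}=8^{-k}/M_m$. Therefore
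\[
\Big|\sum_{|s|\le lH}s^dw(s)\Big|=\Big|\sum_sg(s)w(s)\Big|\le\frac12 .
\]
These moments are integers, so they vanish. The restriction of $w$ to $|s|\le lH$ is thus a non-zero sequence of order $k$ with $\ell_1$-norm at most $8M_1j<P(k)$. This is a contradiction. $\Box$

\medskip
{\em Proof of Theorem \ref{Th4}}. Take $t=0$. Let $S\subset\TT\cap[-N,N]$ be the set of times still unknown when the procedure stops, and suppose that $0\in S$. If $s\in S$ and $|s|+R_k\le N$, then $S$ has at least $k$ other points within distance $R_k$ of $s$. In particular, $n=|S|>k(N)$.

Order $S$ so that $0=|s_1|\le\dots\le|s_n|$, and put $g_i=|s_{i+1}|-|s_i|$. If $g_i>R_k$, then $|s_i|+R_k\le N$, and the $k$ points near $s_i$ precede it in this order. Hence $i>k$ and $g_{i-1},\dots,g_{i-k}\le R_k$. So at most $n/k$ gaps exceed $R_k$, and
\[
\sum_i\log(1+g_i)\le An,\qquad A=\log(1+R_1)+\sum_{j\ge0}2^{-j}\log(1+R_{2^{j+1}})<\infty .
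\]
The number of such sequences of gaps is at most $e^{2An}\big(\sum_{g\ge0}(1+g)^{-2}\big)^n\le(2e^{2A})^n$. Allowing for the signs of the $s_i$, there are at most $\Gamma_1^n$ possible sets $S$ of size $n$, where $\Gamma_1=4e^{2A}$. Each is contained in $\TT$ with probability $p^n$. Summation over $n>k(N)$ completes the proof. $\Box$

\section{On robustness with respect to noise and truncation}
We now let $\TT$ be a random set of corrupted times that is not known to the observer. Independence is not required. We assume only that
\begin{equation}\label{sparse}
\PP(F\subset\TT)\le p^{|F|}\quad\hbox{for all finite }F\subset\ZZ .
\end{equation}
The observed sequence $z$ equals $x$ outside $\TT$ and is arbitrary on $\TT$. Choose any signal in $\U(M,Q)$ with the fewest disagreements with $z$ on $[t-N,t+N]$, and let $\widehat x_N(t)$ be its value at $t$.

\begin{theorem}\label{Th5}
Assume that $\log M_k=O(k^2)$, and let $\Gamma=\Gamma(M)$ be the constant from the proof of Theorem \ref{Th1}. Suppose that (\ref{sparse}) holds and that $\theta=2\Gamma\sqrt p<1$. For every $t$ and $N$, with probability at least $1-\theta^{k(N)+1}/(1-\theta)$,
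\[
\widehat x_{N'}(t)=x(t)\quad\hbox{for all }N'\ge N,
\]
simultaneously for all $x\in\U(M,Q)$ and all corrupted values. In particular, almost surely, each $\widehat x_N(t)$ equals $x(t)$ for all large $N$.
\end{theorem}

{\em Proof}. Let $x'$ be the signal chosen for the window of radius $N'$, and suppose that $y=x-x'$ has $y(t)\ne0$. The window is an initial segment of the list (\ref{list}). So the support of $y$ in the window is a set $F=F_n(y,t)$, and $n>k(N)$ by (\ref{loc}).

On $F\setminus\TT$, we have $x=z\ne x'$. In the window outside $F$, we have $x=x'$. The minimality of $x'$ therefore gives $|F\setminus\TT|\le|F\cap\TT|$. By (\ref{sparse}), a given set of size $n$ has at least half of its points in $\TT$ with probability at most $2^np^{n/2}$. By Lemma \ref{LemC}, the total probability is at most $\sum_{n>k(N)}\theta^n$. $\Box$

\medskip
Since $R_k=e^{O(k)}$, the probability of an error due to truncation is $O(N^{-\gamma})$ for some $\gamma>0$. If $\log M_k=O(k\log k)$, then $R_k$ grows at most polynomially, and this probability is $O(\exp(-N^\gamma))$.

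Additive noise on all samples is covered as well. Suppose that the values are lost independently with probability $p_1$, and that $x(s)+\eta(s)$ is observed otherwise. Assume that the $\eta(s)$ are independent of each other and of the losses, with $\mathbb{E}|\eta(s)|^2\le\delta^2$. Round each observation to a nearest point of $Q_s$, and fill in the missing values arbitrarily. The result equals $x(s)$ unless $s$ is lost or $|\eta(s)|\ge1/2$. Hence (\ref{sparse}) holds with $p=p_1+4\delta^2$, and the recovery is almost surely exact if
\[
p_1+4\delta^2<(2\Gamma)^{-2}.
\]

\section{Examples}
For $\lambda=1$, the words $\W_j$ include the initial segments of length $2^j$ of the Thue--Morse sequence. For $\lambda=2^{12}$, we have $r_\lambda=30/4096$, so $\B_\lambda$ carries more than $0.99$ bit per sample. Theorems \ref{Th1} and \ref{Th5} apply to all these classes.

The stronger assumption of Theorem \ref{Th4} also admits large classes. For each $j\le J$, split $[0,8^J\lambda)$ into intervals of length $8^j\lambda$. Record the first $2^j$ moments of a binary word on each interval, taken from its left endpoint. Per sample, this record contains at most
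\[
r=\sum_{j\ge0}\frac{4^j\log_2(3\cdot8^j\lambda)}{8^j\lambda}=\frac{6+2\log_2(3\lambda)}{\lambda}
\]
bits. Hence at least $2^{(1-r)8^J\lambda}$ words have the same record. Subtract a fixed one of them from all of them, and divide by $2$. By (\ref{block}), any concatenation of the resulting words satisfies (\ref{deg}) for $k\le2^J$, with $M_k=(8\lambda k^3)^k$.

Thus the signals with values $0,\pm1$ that satisfy these $2^J$ conditions have at least $2^{(1-r)N}$ restrictions to $[0,N)$, for every $N$. These classes are compact and decrease with $J$, so the same holds for their intersection $\U(M,\{0,\pm1\})$. For large $\lambda$, this class has information rate at least $1-r>0$, and $\log M_k=O(k\log k)$. For small $p$, successive rounding finds any given missing value of its signals with failure probability $O(\exp(-N^\gamma))$.

\end{document}
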